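# The Minimax Regret of Linear Bandits with Unreliable Feature Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Oswal, Bhargava and Nowak showed that a user who marks relevant features can reduce the regret of a $k$-sparse linear bandit in $d$ dimensions to about $k\sqrt T$. We determine how much of this gain survives when the user overlooks relevant features and marks irrelevant ones. The marks on a feature may follow any law $P$ if it is relevant and any law $Q$ if it is not. For every $P$, $Q$, $2\le k\le d$ and horizon $T$, we prove a lower bound on the regret and match it up to a factor $O(\log^{3/2}T)$. For $T\ge d^2$ the answer is
$$k\sqrt T+\min_{n\ge0}\big\{n+\rho_n\sqrt{kdT}\big\},$$
where $\rho_n$ is the Bhattacharyya coefficient of the two laws over $n$ responses. For instance, $k'$ false features and $m$ overlooked ones give regret $\sqrt{(k^2+kk'+md)T}$. The matching upper bound rests on a new regret inequality that assigns a separate exploration budget to each feature.

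## 1 Introduction

In a stochastic linear bandit the learner picks a feature vector $x_t\in\mathbb R^d$ in round $t$ and is paid
$$y_t=\langle x_t,\theta_*\rangle+\eta_t .$$
If only $k$ coordinates of $\theta_*$ are nonzero, the optimal regret is of order $\sqrt{kdT}$. It falls to $k\sqrt T$ when those coordinates are known.

Oswal, Bhargava and Nowak (2020) showed that feature feedback can close this gap. Suppose a random action reveals each relevant feature with probability at least $p$, and the user also marks a fixed set of $k'$ irrelevant features. Their algorithm FF-OFUL then has regret $\tilde O((k+k')\sqrt T+1/p^2)$. Their lower bound is the known-support rate $k\sqrt T$, which does not involve the user. They suggest that statistical assumptions on the marks could reduce the cost of errors.

We find the best regret allowed by any specification of the law of the marks on a single feature. The obvious strategy is to test each feature, keep those that pass, and run a bandit algorithm on them. It meets two difficulties.

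1. Discarding one relevant feature can cause linear regret. If the user overlooks some features permanently, the test must keep nearly everything, and the guarantee returns to $\sqrt{kdT}$.
2. The right threshold depends on the unknown coefficients. A feature with effect $\Delta$ costs $\Delta T$ if wrongly discarded. If wrongly kept, it costs about $1/\Delta$ to rule out from rewards.

Our main theorem shows that the accounting in the second point gives the true rate. Take the best test for each $\Delta$, and then take the worst $\Delta$. Together with $k\sqrt T$ and the cost of collecting feedback, this is the minimax regret up to logarithms. The lower bound covers learners that decide adaptively when to collect feedback.

### 1.1 Motivating Application

A reader who highlights words in recommended articles makes several kinds of error. Occasional slips average out over many articles. Mistaken beliefs about which words matter do not. Some relevant words are also so rare that they are seldom seen. Section 5 gives the optimal regret in each case, and the three rates are quite different.

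### 1.2 Definitions

Let $2\le k\le d$ and $T\ge2$. The parameter $\theta_*\in[-1,1]^d$ has support $S$. In round $t$ the learner is offered a finite nonempty list $\mathcal X_t$ of vectors in $[-1,1]^d$, with repetitions allowed. Every offered $x$ satisfies $|\langle x,\theta_*\rangle|\le1$. The list may depend on the past. The noise $\eta_t$ is centered and 1-sub-Gaussian given the past and the learner's choices. The regret is
$$R_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-x_t,\theta_*\rangle\in[0,2T].$$
The letters $c$ and $C$ denote positive absolute constants. In our results $\tilde\Theta$ hides only constants and powers of $\log T$.

### 1.3 Related Work

The known-support rate is due to Dani et al. (2008) and Abbasi-Yadkori et al. (2011). Without feedback, Abbasi-Yadkori et al. (2012) attain $\tilde O(\sqrt{kdT})$, and Lattimore and Szepesvári (2020, Section 24.3) give the matching lower bound. These results already settle the case in which the learner is handed a superset of $S$. We know of no earlier tight bounds for feedback that can miss features or that gives graded evidence.

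Jin et al. (2024) obtain $\tilde O(k\sqrt{dT})$ for unknown sparsity. Cutkosky et al. (2021) obtain $\tilde O(k^2\sqrt T)$ when the support is an initial segment of unknown length. Other forms of side information include hints about the best action (Cutkosky et al., 2022) and, in compressed sensing, a partly known support (Vaswani and Lu, 2010).

The closest precedent for our lower bound is the Pareto frontier of Lattimore (2015), which trades the cost of checking an arm against the cost of missing it. Zhu and Nowak (2022) use this trade-off for model selection. We apply it to all features at once, after reducing an arbitrary user to an erasure channel. Our weighted upper bound is an analogue, for features, of Lattimore's unbalanced bounds for arms.

The upper bound extends the decoupling argument of Russo and Van Roy (2016). We convert it to a worst-case guarantee through a saddle point in each round, following Lattimore and György (2021) and Xu and Zeevi (2023). Giving different weights to the terms of the entropy chain rule is an idea used by Asadi and Abbe (2020) in supervised learning.

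## 2 Model for Feature Feedback

After each action the user either stays silent or gives a *response*. A response assigns to every feature a mark from a finite alphabet $\mathcal Z$. For highlighting, $\mathcal Z=\{0,1\}$, and a response may consist entirely of zeros. Let $Z_j^n\in\mathcal Z^n$ be the marks on feature $j$ in the first $n$ responses.

A user is described by two laws $P,Q$ on $\mathcal Z^{\mathbb N}$, with marginals $P_n,Q_n$ on the first $n$ entries. Instances are defined for all rounds $t\ge1$, although regret is counted only up to $T$.

**Assumption 1 (Sparsity).** $|S|\le k$.

**Assumption 2 (Discoverability).** If the learner always plays uniformly at random, each round draws a response with conditional probability at least $1/2$.

Like the discoverability assumption of Oswal et al., this promises nothing about actions that are chosen deliberately. Collecting feedback may therefore cost reward.

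**Assumption 3 (Noise).** If the learner always plays uniformly at random, then $Z_j^n$ has law $P_n$ for $j\in S$ and law $Q_n$ for $j\notin S$, for every $n$.

The marks may be dependent over time, which allows persistent mistakes. They may also be dependent across features.

Let $R_T^*$ be the minimax expected regret over instances satisfying Assumptions 1–3, for a learner that knows $k,d,T,P,Q$. The quantity that governs it is
$$\Psi_n(T,\Delta)=\sum_{z\in\mathcal Z^n}\min\Big\{k\Delta T\,P_n(z),\ \frac d\Delta\,Q_n(z)\Big\},\qquad \Psi_n(T)=\max_{0<\Delta\le1}\Psi_n(T,\Delta).$$
Thus $\Psi_n(T,\Delta)$ is the least expected cost of a test applied to $k$ relevant and $d$ irrelevant features, when a miss costs $\Delta T$ and a false alarm costs $1/\Delta$. In particular it is nonincreasing in $n$. With no feedback, $\Psi_0(T)=\min\{kT,\sqrt{kdT}\}$.

## 3 Algorithm

The purpose of the algorithm is to show that the lower bound is tight. It is not computationally efficient. It takes a budget $w_j\ge0$ for each feature and then uses rewards alone.

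**Theorem 1.** For every $w\in[0,\infty)^d$ and every instance, Algorithm 1 run for at most $T$ rounds has expected regret at most
$$6+\sqrt{\log T}\,\Big(50\sum_{j=1}^d w_j+7\sum_{j\in S}\frac T{\max\{1,w_j\}}\Big).$$

Up to logarithms, the choices $w_j=\sqrt{kT/d}$, $w_j=\sqrt{T/d}$ and $w_j=\sqrt T/j$ recover the bounds $\sqrt{kdT}$, $k\sqrt{dT}$ and $k^2\sqrt T$ of Section 1.3. We will choose $w$ from the marks.

Discard the features with $w_j<1$, and relabel the rest so that $w_1\ge\dots\ge w_D\ge1$. All vectors in this section are restricted to these coordinates. Put
$$\gamma_j=\frac{T}{w_j\sqrt{\log T}},\qquad \kappa=\frac1{100},\qquad \tau=\sum_{j=1}^D\frac{1}{2\kappa\gamma_j},\qquad \Lambda=\{iT^{-4}:i\in\mathbb Z,\ |i|\le T^4\}.$$
For a distribution $\nu$ on $\Lambda^D$ and a point $\vartheta$ in its support, define
$$\Phi_\nu(\vartheta)=\sum_{j=1}^D\gamma_j\log\frac1{\nu(\vartheta_j\mid\vartheta_{>j})},\qquad \mu_j=\mathbb E_\nu[\vartheta\mid\vartheta_{\ge j}],\qquad \xi_j=\mu_j-\mu_{j+1}.$$
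Here $\mu_1=\vartheta$ and $\mu_{D+1}=\mathbb E_\nu\vartheta$. The vectors $\xi_D,\dots,\xi_1$ are martingale differences, and $\xi_j$ vanishes outside its first $j$ coordinates.

Given an action $x$ and a reward $y$, define a distribution $\nu^{x,y}$ with the same support as $\nu$ by tilting each conditional separately:
$$\nu^{x,y}(\vartheta_j\mid\vartheta_{>j})\ \propto\ \nu(\vartheta_j\mid\vartheta_{>j})\exp\big(\kappa\langle x,\xi_j\rangle(y-\langle x,\mu_{j+1}\rangle)\big).$$
The progress made by this update is measured by
$$g_{\nu,x}(\vartheta)=\kappa\sum_{j=1}^D\gamma_j\Big(\langle x,\xi_j\rangle\langle x,\vartheta-\mu_{j+1}\rangle-\tfrac12\mathbb E_\nu[\langle x,\xi_j\rangle^2\mid\vartheta_{>j}]\Big).$$

**Algorithm 1.** Let $q_1$ be the product distribution on $\Lambda^D$ in which each coordinate is $0$ with probability $1-T^{-2}$ and is otherwise uniform on $\Lambda\setminus\{0\}$. In round $t$:

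1. Let $\Theta_t$ be the set of $\vartheta\in\Lambda^D$ with $|\langle x,\vartheta\rangle|\le2$ for all $x\in\mathcal X_1\cup\dots\cup\mathcal X_t$. It contains $0$.
2. For $x\in\mathcal X_t$ and $\nu$ with support exactly $\Theta_t$, define
$$\ell_{\nu,x}(\vartheta)=\max_{x'\in\mathcal X_t}\langle x'-x,\vartheta\rangle-g_{\nu,x}(\vartheta)+\Phi_\nu(\vartheta)-\Phi_{q_t}(\vartheta).$$
3. Find a finitely supported distribution over pairs $(\nu,x)$ such that $\mathbb E\,\ell_{\nu,x}(\vartheta)<\tau+1/T$ for every $\vartheta\in\Theta_t$.
4. Draw $(\nu,x_t)$ from it, play $x_t$, and set $q_{t+1}=\nu^{x_t,y_t}$.

Lemma 3 in Appendix B shows that step 3 is always possible.

## 4 Regret Analysis

We state the results and outline the argument here. The appendices contain the full proofs.

### 4.1 Matching Lower and Upper Bounds

**Theorem 2.** For all $P,Q$, $2\le k\le d$ and $T\ge2$, let
$$\Gamma=\min\Big\{T,\ k\sqrt T+\min_{n\ge0}\big(n+\Psi_n(T)\big)\Big\}.$$
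Then
$$c\,\Gamma\le R_T^*\le C\,\Gamma\log^{3/2}T .$$
The lower bound uses Gaussian noise and marks that are independent across features. Its action sets only shrink, by a known rule that depends only on the learner's past actions. If $T\ge d^2$, it holds with a fixed action set.

The three terms are the costs of learning on a known support, of collecting $n$ responses, and of the doubt that remains after them. For long horizons the last term has a simple form. Let
$$\rho_n=\sum_{z\in\mathcal Z^n}\sqrt{P_n(z)Q_n(z)}.$$

**Corollary 1.** Let $B=k\sqrt T+\min_{n\ge0}\big(n+\rho_n\sqrt{kdT}\big)$. Then $R_T^*\le CB\sqrt{\log T}$ for all $T\ge2$. If $T\ge d^2$, then $R_T^*\ge cB/\log T$, even for a fixed action set.

#### 4.1.1 Proof Sketch of Main Result

For the lower bound, an action is a set of features. Including a feature costs $\Delta/2$, and a relevant feature pays $\Delta$. The measure summed in $\Psi_n(T,\Delta)$ is, after normalization, a common mixture component of $P_n$ and $Q_n$. When the marks on a feature come from that component, they do not reveal whether it is relevant.

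The learner must then spend about $1/\Delta$ checking the feature, risk losing about $\Delta T$, or collect more than $n$ responses. It might hope to collect more only in the rare cases where this helps. However, whenever $\Psi_n(T)$ is well above $k\sqrt T$, the number of ambiguous irrelevant features is large and concentrated. A rare decision to continue can resolve only a small share of them.

For the upper bound, we reveal $\vartheta$ one coordinate at a time, starting with the least trusted. The $j$th martingale increment lies in the span of the $j$ most trusted features. A Cholesky factorization preserves these nested subspaces, so information about each coordinate can be bought at its own price $\gamma_j$. As a result, doubt about many features does not multiply the cost of learning the few trusted ones.

### 4.2 Regret When Every Action Draws Feedback

Oswal et al. also describe a stronger model in which marks arrive at a guaranteed rate in every round. Let $R_T^{\rm all}$ be the minimax regret when the user always responds and Assumption 3 holds for every learner.

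**Theorem 3.** Let $\Gamma^{\rm all}=\max_{1\le t\le T}\min\{t,\ k\sqrt t+\Psi_t(t)\}$. Then
$$c\,\Gamma^{\rm all}\le R_T^{\rm all}\le C\,\Gamma^{\rm all}\log^{5/2}T .$$

The maximum over $t$ captures the early regret, which is incurred before the feedback becomes accurate.

## 5 Examples

### 5.1 Persistent Mistakes

The user keeps a private list. It omits each relevant feature with probability $m/k\le1/2$ and contains each irrelevant feature with probability $k'/d\le1/2$. Each listed feature is marked independently with probability $p>0$ in each response. Unlisted features are never marked.

**Corollary 2.**
$$R_T^*=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{k(k+k')T}+\min\{mT,\sqrt{mdT}\}+\min\{1/p,\sqrt{kdT}\}\Big\}\Big).$$

For $m=0$ and known parameters, the term $(k+k')\sqrt T$ of Oswal et al. can be lowered to $\sqrt{k(k+k')T}$ and no further. One overlooked feature on average forces regret of order $\min\{T,\sqrt{dT}\}$, so no nontrivial dimension-free guarantee remains.

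The cost of overlooked features is nevertheless additive. Take $m=1$, $k'=0$, $p=1$ and $d=k^2\le T$. The optimal regret is still $\tilde\Theta(k\sqrt T)$. Here FF-OFUL can suffer linear regret, and ignoring the feedback gives $k^{3/2}\sqrt T$.

### 5.2 Rare Features

Irrelevant features are never marked. Each relevant feature has its own marking rate $p_j$, drawn with $\Pr(p_j\le u)=u^a$ on $[0,1]$. Constants in this subsection may depend on $a>0$.

**Corollary 3.**
$$R_T^*=\tilde\Theta\Big(\min\Big\{T,\ k\sqrt T+\min\big\{(kT)^{\frac1{1+a}},(kdT)^{\frac1{2+a}}\big\}\Big\}\Big).$$
Regret $\tilde O(k\sqrt T)$ for all $k,d,T$ is attainable if and only if $a\ge1$. In the model of Section 4.2 it is attainable if and only if $a\ge1/2$.

### 5.3 Independent Slips

The learner receives one batch of $n_0$ annotated documents. We treat the batch as a single response that is repeated thereafter. In each document, independently, a relevant feature is marked with probability $p$ and an irrelevant one with probability $q$. Put $\rho=\sqrt{pq}+\sqrt{(1-p)(1-q)}$. The Bhattacharyya coefficient is multiplicative, so for $T\ge d^2$ Corollary 1 gives
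$$R_T^*=\tilde\Theta\big(k\sqrt T+\rho^{n_0}\sqrt{kdT}\big).$$
The known-support rate is reached at $n_0=\log(d/k)/\log(1/\rho^2)$.

For $q=0$ this threshold is $\log(d/k)/\log\frac1{1-p}$. Seeing all $k$ relevant features takes about $\log k/\log\frac1{1-p}$ documents when they are marked independently. Take $T$ polynomial in $d$. Then seeing the whole support with probability tending to one is not necessary for expected regret $\tilde O(k\sqrt T)$ when $k\ge d^{1/2+\epsilon}$. It is not sufficient when $k\le d^{1/2-\epsilon}$.

## 6 Conclusion

The value of feature feedback is determined, up to logarithms, by a weighted testing problem for a single feature. Three questions remain open. Our upper bound is inefficient. It also uses knowledge of $k$, $T$ and the user's laws, which FF-OFUL does not need. Finally, for $T<d^2$ we have not determined whether fixed action sets are as hard as shrinking ones.

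## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS.
- A. Asadi, E. Abbe (2020). Chaining meets chain rule: multilevel entropic regularization and training of neural networks. JMLR.
- A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano, M. Purohit (2021). Dynamic balancing for model selection in bandits and RL. ICML.
- A. Cutkosky, C. Dann, A. Das, Q. Zhang (2022). Leveraging initial hints for free in stochastic linear bandits. arXiv:2203.04274.
- V. Dani, T. Hayes, S. Kakade (2008). Stochastic linear optimization under bandit feedback. COLT.
- T. Jin, K. Jang, N. Cesa-Bianchi (2024). Sparsity-agnostic linear bandits with adaptive adversaries. arXiv:2406.01192.
- T. Lattimore (2015). The Pareto regret frontier for bandits. arXiv:1511.00048.
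- T. Lattimore, A. György (2021). Mirror descent and the information ratio. COLT.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- U. Oswal, A. Bhargava, R. Nowak (2020). Linear bandits with feature feedback. AAAI. arXiv:1903.03705.
- D. Russo, B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. JMLR.
- N. Vaswani, W. Lu (2010). Modified-CS: modifying compressive sensing for problems with partially known support. IEEE Transactions on Signal Processing.
- Y. Xu, A. Zeevi (2023). Bayesian design principles for frequentist sequential learning. ICML.
- Y. Zhu, R. Nowak (2022). Pareto optimal model selection in linear bandits. AISTATS.

## Appendix A: Proof of the Lower Bounds

The noise in this appendix is standard Gaussian. We use the chain rule for relative entropy and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

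### A.1 Known support

The first lemma is standard.

**Lemma 1.** In both feedback models and for every $T\ge1$, the minimax regret is at least $\frac14\min\{T,k\sqrt T\}$, with a fixed action set.

*Proof.* Let $\varepsilon=\min\{1/k,\,1/(2\sqrt T)\}$. Use the actions $\{\pm1\}^k\times\{0\}^{d-k}$, and draw $\theta_*$ uniformly from $\{\pm\varepsilon\}^k\times\{0\}^{d-k}$. The user always responds, with marks that are independent of the signs.

Two parameters that differ in one sign give laws of the interaction with relative entropy $2T\varepsilon^2\le1/2$. Their total variation distance is therefore at most $1/2$. So in each round each of the $k$ signs is played wrongly with probability at least $1/4$, at cost $2\varepsilon$. The expected regret is at least $kT\varepsilon/2$. ∎

### A.2 The hard instances

Fix $n\ge0$, $\Delta\in(0,1]$ and $\psi$ such that
$$16k\sqrt T\le\psi\le\min\{T,\Psi_n(T,\Delta)\}.\tag{1}$$
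Since $\Psi_n(T,\Delta)\le\min\{k\Delta T,d/\Delta\}$, we have
$$\frac k\Delta\le\frac{k^2T}{\psi}\le\frac\psi{256},\qquad \psi\Delta\ge256k,\qquad \Delta\le\frac d{16k\sqrt T}.\tag{2}$$
Put $r=\lfloor1/\Delta\rfloor\ge1/(2\Delta)$ and $N=\lfloor1/\Delta^2\rfloor\ge1/(2\Delta^2)$.

For each $H\subseteq[d-1]$ with $|H|\le k-1$, define an instance with $\theta_*=\Delta\mathbf 1_H+e_d$. It has two kinds of action.

- For each $A\subseteq[d-1]$ with $|A|\le r$, there is an action $x^A=\mathbf 1_A-\frac{\Delta|A|}2e_d$. Its mean reward is $\frac\Delta2(|A\cap H|-|A\setminus H|)\in[-\frac12,\frac12]$.
- There are $2^d$ copies of the *probe* $b=\frac1{4kT}\mathbf 1_{[d-1]}-\frac12e_d$, which contains every feature. Its mean reward lies in $[-\frac12,-\frac14]$.

Playing $x^A$ *uses* the features in $A$. If $\Delta\le1/k$, the action set never changes. By (2), this is the case whenever $T\ge d^2$. If $\Delta>1/k$, then once feature $j$ has been used $N$ times, all $x^A$ with $j\in A$ are withdrawn.

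The user responds exactly to probes. The mark sequences of the features are drawn in advance and independently, from $P$ for relevant features and from $Q$ for the others. Assumptions 1–3 hold.

**Proposition 1.** Under (1), every learner has expected regret at least $\min\{\psi,n+1\}/512$ on one of these instances. This holds even if it is shown the first $n$ responses before round one.

We prove this in the next three subsections. Fix a learner, and let $\bar R$ be its largest expected regret on these instances.

### A.3 Bounding the regret on each sample path

Let $N_j$ count the uses of feature $j$ up to time $T$, and let $N_b$ count the probes. Define the events
$$\mathcal E_j=\{N_j\ge N\},\qquad \mathcal B=\{N_b>n\}.$$
The action $x^\emptyset$ has mean zero and is always available. Hence
$$R_T\ge N_b/4.\tag{3}$$
Let $W$ be the number of $j\in H$ with $N_j<N$. We claim that
$$R_T\ge\frac\Delta2\Big(T\min\{r,W\}+\sum_{j\in[d-1]\setminus H}N_j\Big)-\frac k{2\Delta}.\tag{4}$$
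The learner's total mean reward is at most $\frac\Delta2\big(\sum_{j\in H}N_j-\sum_{j\notin H}N_j\big)$.

- If $\Delta>1/k$, then $\sum_{j\in H}N_j\le kN$, and every round offers an action of mean $\frac\Delta2\min\{r,W\}$.
- If $\Delta\le1/k$, then $x^H$ is always offered, and $\sum_{j\in H}(T-N_j)\ge TW-kN$.

In both cases (4) follows from $\Delta N\le1/\Delta$.

### A.4 Reducing the user to erasures

Put
$$M(z)=\frac{\min\{k\Delta T P_n(z),\ dQ_n(z)/\Delta\}}{\Psi_n(T,\Delta)},\qquad \beta=\frac\psi{k\Delta T},\qquad \alpha=\frac{\psi\Delta}d,\qquad \pi=\frac k{8d}.$$
Then $M$ is a probability distribution with $\beta M\le P_n$ and $\alpha M\le Q_n$. In particular $\alpha,\beta\le1$.

Generate the following independently for each $j\in[d-1]$.

1. Put $j$ in $H$ with probability $\pi$.
2. Put $j$ in the *ambiguous set* $U$ with probability $\beta$ if $j\in H$, and with probability $\alpha$ otherwise.
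3. If $j\in U$, draw $Z_j^n$ from $M$. If not, draw it from $(P_n-\beta M)/(1-\beta)$ when $j\in H$, and from $(Q_n-\alpha M)/(1-\alpha)$ otherwise.
4. Draw the later marks from their conditional law given $Z_j^n$, under $P$ if $j\in H$ and under $Q$ otherwise.

The marks of feature $d$ are drawn independently from $P$. Given $H$, the marks have exactly the law required in Section A.2. We run the learner whenever $|H|\le k-1$.

Define the events
$$\mathcal G=\{|H|\le k-1,\ |H\cap U|\le r\},$$
$$\mathcal G_j=\{|H\setminus\{j\}|\le k-2,\ |(H\cap U)\setminus\{j\}|\le r-1\}.$$
Then $\mathcal G_j\subseteq\mathcal G$, and $\mathcal G_j$ is independent of everything drawn for feature $j$. We have
$$\mathbb E|H|\le\frac k8\le\frac{k-1}4,\qquad \mathbb E|H\cap U|\le\frac{k\beta}8\le\frac1{8\Delta}\le\frac r4 .$$
Markov's inequality gives $\Pr(\mathcal G_j)\ge1/2$.

Let $\mathbb P_j^1$ be the law conditional on $\mathcal G_j\cap\{j\in U\cap H\}$. Let $\mathbb P_j^0$ be the law conditional on $\mathcal G_j\cap\{j\in U\setminus H\}$.

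Regret is nonnegative, so $\mathbb E[R_T\mathbf 1_{\mathcal G}]\le\bar R$. On $\mathcal G$, the quantity $\min\{r,W\}$ is at least the number of $j\in H\cap U$ for which $\mathcal E_j$ fails. Hence (4) gives
$$\bar R+\frac k{2\Delta}\ge\frac\Delta2\sum_{j<d}\Pr(\mathcal G_j)\Big(T\pi\beta\,\mathbb P_j^1(\mathcal E_j^c)+N(1-\pi)\alpha\,\mathbb P_j^0(\mathcal E_j)\Big).$$
Both $\Delta T\pi\beta$ and $\Delta N(1-\pi)\alpha$ are at least $\psi/(8d)$. Using (2), we obtain
$$\bar R+\frac\psi{512}\ge\frac\psi{32d}\sum_{j<d}\Big(\mathbb P_j^1(\mathcal E_j^c)+\mathbb P_j^0(\mathcal E_j)\Big).\tag{5}$$

### A.5 Testing an ambiguous feature

Fix $j$. Consider the set $H\setminus\{j\}$, the first $n$ marks of all features, and the learner's internal randomness. These have the same joint law under $\mathbb P_j^0$ and $\mathbb P_j^1$. Condition on them.

Stop the interaction as soon as the learner chooses to use $j$ for the $N$th time or to probe for the $(n+1)$st time, before it sees the outcome. Otherwise stop at time $T$. Until then, the action sets and responses are the same functions of the past actions under both laws.

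The mean rewards differ by $\Delta$ in at most $N-1$ observed rounds. They differ by $\Delta/(4kT)$ in probe rounds, and agree in all other rounds. The relative entropy between the stopped interactions is therefore at most
$$\frac{(N-1)\Delta^2}2+\frac T2\Big(\frac\Delta{4kT}\Big)^2\le\frac{N\Delta^2}2\le\frac12 .$$
The event $\mathcal E_j^c\cap\mathcal B^c$ is determined by the stopped interaction, so its two probabilities differ by at most $1/2$. It follows that
$$\mathbb P_j^1(\mathcal E_j^c)+\mathbb P_j^0(\mathcal E_j)\ge\tfrac12-\mathbb P_j^0(\mathcal B).\tag{6}$$

It remains to control the last term. Let $\delta=\Pr(\mathcal G\cap\mathcal B)$. If $\delta>1/128$, then (3) gives $\bar R\ge(n+1)/512$ and we are done. So assume $\delta\le1/128$.

The variable $Y=|U\setminus H|$ is binomial. By (2),
$$\mathbb EY=(d-1)(1-\pi)\alpha\ge\tfrac7{16}\psi\Delta\ge1,$$
so $\mathbb EY^2\le2(\mathbb EY)^2$. By Cauchy–Schwarz,
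$$\sum_{j<d}\mathbb P_j^0(\mathcal B)\le\frac{2\,\mathbb E[Y\mathbf 1_{\mathcal G\cap\mathcal B}]}{(1-\pi)\alpha}\le2(d-1)\sqrt{2\delta}\le\frac{d-1}4 .$$
By (6), the sum in (5) is at least $(d-1)/4\ge d/8$. Therefore $\bar R\ge\psi/256-\psi/512=\psi/512$. This proves Proposition 1. ∎

### A.6 Lower bounds in Theorems 2 and 3

For Theorem 2, let $h=\min\{T,\min_n(n+\Psi_n(T))\}$. Then $\Gamma\le\min\{T,k\sqrt T\}+h$.

If $h\le32k\sqrt T$, then $\Gamma\le33\min\{T,k\sqrt T\}$ and Lemma 1 suffices. Otherwise take $\psi=h/2$ and $n=\lfloor h/2\rfloor$. Then $\Psi_n(T)\ge h-n\ge\psi$, so (1) holds at the maximizing $\Delta$. Since $n+1\ge\psi$, Proposition 1 gives regret at least $h/1024\ge\Gamma/1056$.

For Theorem 3, fix $t\le T$ and count only the regret of the first $t$ rounds. Put $\psi=\min\{t,\Psi_t(t)\}$. If $\psi<16k\sqrt t$, use Lemma 1 with horizon $t$. Otherwise use the instances of Section A.2 with horizon $t$ and $n=t$, but let the user respond in every round. A learner that is shown the first $t$ responses in advance can simulate this user. Proposition 1 therefore gives regret at least $\psi/512$. In both cases the regret is at least $c\min\{t,k\sqrt t+\Psi_t(t)\}$. ∎

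## Appendix B: Proof of the Upper Bounds

### B.1 A triangular decoupling inequality

**Lemma 2.** Let $\vartheta\sim\nu$, let $X\in\mathbb R^D$ be a function of $\vartheta$, and put $\Sigma=\mathbb EXX^\top$. For any $0<a_1\le\dots\le a_D$,
$$\mathbb E\langle X,\vartheta-\mathbb E\vartheta\rangle\le\sum_{j=1}^D\frac1{4a_j}+\sum_{j=1}^Da_j\,\mathbb E[\xi_j^\top\Sigma\xi_j].$$

*Proof.* For $\epsilon>0$ write $\Sigma+\epsilon I=LL^\top$ with $L$ lower triangular and invertible. Put $\tilde X=L^{-1}X$ and $V_j=L^\top\xi_j$. Then $\mathbb E\tilde X_i^2\le1$ for every $i$.

Since $L^\top$ is upper triangular and $\xi_j$ is supported on the first $j$ coordinates, $V_{j,i}=0$ for $i>j$. For fixed $i$, the variables $V_{j,i}$ are martingale differences and hence orthogonal. Using $uv\le u^2/(4a)+av^2$, we get
$$\mathbb E\langle X,\vartheta-\mathbb E\vartheta\rangle=\sum_i\mathbb E\Big[\tilde X_i\sum_{j\ge i}V_{j,i}\Big]\le\sum_i\Big(\frac1{4a_i}+a_i\sum_{j\ge i}\mathbb EV_{j,i}^2\Big).$$
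Now $a_i\le a_j$ for $i\le j$, and $\sum_iV_{j,i}^2=\xi_j^\top(\Sigma+\epsilon I)\xi_j$. Let $\epsilon\to0$. ∎

### B.2 Feasibility of each round

**Lemma 3.** The distribution required in step 3 of Algorithm 1 exists.

*Proof.* The sets $\Theta_t$ decrease, so $\Phi_{q_t}$ is finite on $\Theta_t$. Fix $\nu$ with support $\Theta_t$ and draw $\vartheta\sim\nu$. Let $X$ be a best action for $\vartheta$, and let $x$ be an independent copy of $X$. Then
$$\mathbb E\max_{x'}\langle x'-x,\vartheta\rangle=\mathbb E\langle X,\vartheta-\mathbb E\vartheta\rangle .$$
Since $\mathbb E[\vartheta-\mu_{j+1}\mid\vartheta_{\ge j}]=\xi_j$, we also have
$$\mathbb E\,g_{\nu,x}(\vartheta)=\frac\kappa2\sum_j\gamma_j\,\mathbb E[\xi_j^\top\Sigma\xi_j].$$
Finally $\mathbb E[\Phi_\nu(\vartheta)-\Phi_{q_t}(\vartheta)]\le0$, because it is minus a weighted sum of conditional relative entropies. Lemma 2 with $a_j=\kappa\gamma_j/2$ gives
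$$\mathbb E\,\ell_{\nu,x}(\vartheta)\le\tau.\tag{7}$$

Suppose the lemma fails. Then the convex hull of the vectors $\ell_{\nu,x}\in\mathbb R^{\Theta_t}$ misses the open orthant in which all coordinates are below $\tau+1/T$. By separation, there is a distribution $\nu_0$ on $\Theta_t$ with
$$\mathbb E_{\vartheta\sim\nu_0}\,\ell_{\nu,x}(\vartheta)\ge\tau+1/T\quad\text{for all }(\nu,x).$$
Since $\Phi_\nu\ge0$ and $g_{\nu,x}$ is uniformly bounded, all values $\ell_{\nu,x}(\vartheta)$ are at least $-K$ for one finite $K$. Take $\nu=(1-\epsilon)\nu_0+\epsilon\,\mathrm{Unif}(\Theta_t)$. The left side of (7) is then at least $(1-\epsilon)(\tau+1/T)-\epsilon K$. For small $\epsilon$ this is a contradiction. ∎

The inequality in step 3 is strict, so all probabilities involved may be taken rational. Choosing the first solution in a fixed enumeration makes the algorithm measurable.

### B.3 Proof of Theorem 1

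If $D>T$, or if some $j\in S$ has $w_j<1$, the claimed bound exceeds $2T$. If neither holds and $D=0$, then $\theta_*=0$ and there is no regret. So assume $1\le D\le T$ and $S\subseteq[D]$. Note that $\sum_j\gamma_j\le1.21\,T^2$.

Let $\bar\theta\in\Lambda^D$ be $\theta_*$ rounded toward zero. For every action, $|\langle x,\theta_*-\bar\theta\rangle|\le T^{-3}$. Hence $\bar\theta\in\Theta_t$ for all $t$.

Condition on the past and on the pair $(\nu,x)$ drawn in round $t$. Define the following, all evaluated at $\bar\theta$:
$$u_j=\langle x,\xi_j\rangle,\qquad s_j=y_t-\langle x,\mu_{j+1}\rangle,\qquad v_j=\mathbb E_\nu[\langle x,\xi_j\rangle^2\mid\vartheta_{>j}].$$
If $C_j$ is the normalizing constant of the $j$th tilted conditional, then
$$\Phi_{q_{t+1}}(\bar\theta)=\Phi_\nu(\bar\theta)-\sum_j\gamma_j(\kappa u_js_j-\log C_j).$$

Under $\nu(\cdot\mid\vartheta_{>j})$, the variable $\langle x,\xi_j\rangle$ has mean zero and absolute value at most $4$. We use the inequalities $e^z\le1+z+\frac12z^2e^{|z|}$ and $z^2\le9e^{|z|/4}$. They give
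$$\log C_j\le\tfrac12\kappa^2v_j\,s_j^2e^{4\kappa|s_j|}\le\tfrac92\kappa^2v_j\,e^{|s_j|/2}.$$
Since $|s_j|\le3+|\eta_t|$, we have $\mathbb Ee^{|s_j|/2}\le2e^{3/2+1/8}<11$. Therefore $\mathbb E\log C_j\le50\kappa^2v_j=\kappa v_j/2$.

Also $\mathbb Es_j$ is within $T^{-3}$ of $\langle x,\bar\theta-\mu_{j+1}\rangle$, and $4\kappa T^{-3}\sum_j\gamma_j\le1/T$. Thus
$$\mathbb E\,\Phi_{q_{t+1}}(\bar\theta)\le\Phi_\nu(\bar\theta)-g_{\nu,x}(\bar\theta)+1/T .$$

The regret $r_t$ of round $t$ is at most $\max_{x'}\langle x'-x,\bar\theta\rangle+1/T$. Average over $(\nu,x)$ and apply step 3 at $\bar\theta$. Conditionally on the past,
$$\mathbb E\big[r_t+\Phi_{q_{t+1}}(\bar\theta)\big]\le\Phi_{q_t}(\bar\theta)+\tau+3/T .$$
Since $\Phi\ge0$, summing shows that the expected regret is at most $T\tau+3+\Phi_{q_1}(\bar\theta)$. Finally, $T\tau\le50\sqrt{\log T}\sum_jw_j$, and
$$\Phi_{q_1}(\bar\theta)\le2T^{-2}\sum_j\gamma_j+\log(2T^6)\sum_{j\in S}\gamma_j\le3+7\sqrt{\log T}\sum_{j\in S}\frac T{w_j}.\qquad∎$$

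### B.4 Upper bounds in Theorems 2 and 3

Fix $n$, and play uniformly at random until $n$ responses have arrived. This takes at most $2n$ rounds in expectation, and so costs at most $4n$.

Let $\mathcal D=\{2^{-i}:0\le i\le\lceil\frac12\log_2T\rceil\}$. For $\Delta\in\mathcal D$ define
$$K_\Delta=\{j:\ k\Delta T P_n(Z_j^n)\ge dQ_n(Z_j^n)/\Delta\},\qquad w_j=\sum_{\Delta\in\mathcal D}\frac{\mathbf 1\{j\in K_\Delta\}}\Delta .$$
Run Algorithm 1 with these weights in the remaining rounds, if there are any. Assumption 3 gives
$$\mathbb E\big[\Delta T\,|S\setminus K_\Delta|+\Delta^{-1}|K_\Delta\setminus S|\big]\le\Psi_n(T,\Delta).$$

Every weight satisfies $w_j\le4\sqrt T$ and
$$\frac T{\max\{1,w_j\}}\le\sqrt T+\sum_{\Delta\in\mathcal D}2\Delta T\,\mathbf 1\{j\notin K_\Delta\}.$$
To see the second bound, note that $w_j\ge\sqrt T$ if $j$ lies in every $K_\Delta$. Otherwise the largest $\Delta\in\mathcal D$ with $j\notin K_\Delta$ satisfies $\max\{1,w_j\}\ge1/(2\Delta)$. Hence
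$$\mathbb E\Big[\sum_jw_j+\sum_{j\in S}\frac T{\max\{1,w_j\}}\Big]\le5k\sqrt T+2|\mathcal D|\,\Psi_n(T).$$
Apply Theorem 1 conditionally on the first phase, optimize $n$, and use $R_T\le2T$. This completes the proof of Theorem 2.

For Theorem 3, restart Algorithm 1 after rounds $t=2,4,8,\dots$. Each run has horizon $t$ and uses the weights above, computed for that horizon from the first $t$ responses. Its expected regret is at most
$$\min\big\{2t,\ C(k\sqrt t+\Psi_t(t))\log^{3/2}T\big\}.$$
There are at most $\log_2T$ runs, and the first two rounds cost at most $4\le4\Gamma^{\rm all}$. ∎

## Appendix C: Proofs of the Corollaries

**Corollary 1.** For the upper bound, collect $n$ responses as above and use
$$w_j=\sqrt{T\min\{1,\ kP_n(Z_j^n)/(dQ_n(Z_j^n))\}}.$$
Both $\mathbb E\sum_jw_j$ and $\mathbb E\sum_{j\in S}T/w_j$ are at most $k\sqrt T+\rho_n\sqrt{kdT}$. Apply Theorem 1.

For the lower bound, take $z$ with $P_n(z)Q_n(z)>0$ and put $\Delta_z=\sqrt{dQ_n(z)/(kTP_n(z))}$. Then
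$$f(z):=\sqrt{kdT\,P_n(z)Q_n(z)}=k\Delta_zTP_n(z)=dQ_n(z)/\Delta_z .$$
The terms with $\Delta_z\le T^{-1/2}$ sum to at most $k\sqrt T$. The terms with $\Delta_z>1$ sum to at most $d\le\sqrt T$. Every other $\Delta_z$ is within a factor of two of some $\Delta\in\mathcal D$, and then $f(z)$ is at most twice the corresponding term of $\Psi_n(T,\Delta)$. Therefore
$$\rho_n\sqrt{kdT}\le2k\sqrt T+2|\mathcal D|\,\Psi_n(T).$$
Taking $n=0$ also shows that $B\le2d\sqrt T\le2T$. Hence $B\le2|\mathcal D|\,\Gamma$, and Theorem 2 applies. ∎

The remaining proofs use the identity $\max_{0<\Delta\le1}\min\{u\Delta,v/\Delta\}=\min\{u,\sqrt{uv}\}$.

**Corollary 2.** We may assume $k<\sqrt T$, since otherwise both sides have order $T$. Put $s=1-(1-p)^n$. Given that a feature has been marked at least once, its marks have the same law whether or not it is relevant. Hence
$$\Psi_n(T,\Delta)=s\min\Big\{(k-m)\Delta T,\frac{k'}\Delta\Big\}+\min\Big\{\big(m+(k-m)(1-s)\big)\Delta T,\frac{d-k's}\Delta\Big\}.$$

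For the upper bound, $n=0$ gives $\Psi_0(T)\le\sqrt{kdT}$. The choice $n=\lceil p^{-1}\log(kT)\rceil$ gives
$$\Psi_n(T)\le\sqrt{kk'T}+\min\{mT,\sqrt{mdT}\}+1 .$$

For the lower bound, monotonicity in $n$ shows that $\Psi_n(T,\Delta)$ is at least its value at $s=1$. So for every $n$,
$$\Psi_n(T)\ge\tfrac12\max\big\{\min\{kT,\sqrt{kk'T}\},\ \min\{mT,\sqrt{mdT}\}\big\}.$$
Moreover, either $n\ge1/(2p)$, or $s\le1/2$ and $\Psi_n(T)\ge\frac12\min\{kT,\sqrt{kdT}\}$. Apply Theorem 2. ∎

**Corollary 3.** A relevant feature is unmarked after $n$ responses with probability
$$\beta_n=\int_0^1(1-u)^n\,au^{a-1}\,du=\prod_{i=1}^n\frac i{i+a}\asymp(n+1)^{-a}.$$
Thus $\Psi_n(T)=\min\{k\beta_nT,\sqrt{k\beta_ndT}\}$. Minimizing $n+\Psi_n(T)$ for the two terms separately gives the orders $(kT)^{1/(1+a)}$ and $(kdT)^{1/(2+a)}$. Theorem 2 gives the stated rate. It is $\tilde O(k\sqrt T)$ when $a\ge1$. When $a<1$, $k=2$ and $d\ge2T$, it has order $T^{1/(1+a)}$.

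In the model of Section 4.2, $\Psi_t(t)=O(kt^{1-a})$, which is $O(k\sqrt t)$ when $a\ge1/2$. When $a<1/2$, $k=2$ and $d\ge2T$, we have $\Psi_T(T)\asymp T^{1-a}$. Theorem 3 gives the threshold $a=1/2$. ∎
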